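# Prior-Free Quantum Information Complexity Is the Exact Threshold for Computing Many Copies of a Function

Claude

*Autonomous unpublished manuscript*

Quantum information complexity is known to equal amortized quantum communication when each instance is allowed its own error. We study the criterion that is standard in communication complexity, where all $n$ instances must be solved together with a fixed probability. For any finite total or partial function, we show that an entanglement-assisted protocol communicating at a fixed rate below the zero-error quantum information complexity succeeds with probability at most $2^{-\Omega(n/\log^2 n)}$. The number of rounds is unrestricted. It follows that, for every error $\epsilon\in(0,1)$, the worst-case cost of $n$ instances is $n$ times the prior-free zero-error quantum information complexity, up to $o(n)$. For this equality, the communication schedule may depend on earlier classical messages. The results also hold for relations in which one player answers or both give the same answer.

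## 1 Introduction

### 1.1 Motivation and Prior Work

#### 1.1.1 Classical communication

**Amortized communication.** Braverman and Rao [2] showed that the communication per instance needed for many independent instances of a problem equals its information complexity. Braverman [3] proved the corresponding statement in the prior-free setting, where inputs are worst-case. Padda and Touchette [1] gave a proof through the method of types. Their players estimate the joint type of the inputs from a small sample, and then compress a protocol to its information cost under that type, using one additional round.

**Global error.** The lower bounds in [2, 3] constrain the error of each instance separately. They do not determine the cost of solving all instances with probability $2/3$. That requires a *strong converse*, which says that the success probability tends to zero at every rate below the optimal one. Tyagi and Watanabe [4] proved one for a fixed number of rounds, and Suruga recently removed this restriction.

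**Theorem** (Theorem 1.1 of [5]). *Let $g$ be a finite total relation. A classical protocol communicating at a fixed rate below the zero-error information complexity of $g$ under $\mu$ solves $n$ instances drawn from $\mu^{\otimes n}$ with probability $2^{-\Omega(n)}$.*

The proof conditions the joint distribution of inputs and transcript on success in some of the coordinates.

#### 1.1.2 Quantum communication

**Quantum information cost.** Touchette [6] defined quantum information complexity and showed that it equals amortized quantum communication under a per-instance error constraint. The prior-free version was introduced in [7]. Padda and Touchette [1] proposed their work as a step toward its operational interpretation. Desruisseaux, Ducharme, Padda and Touchette [8] then compressed any given quantum protocol on worst-case classical inputs to its information cost.

**Converses.** These results leave open whether some other protocol can use a lower rate and still succeed on all instances with constant probability. The classical argument does not transfer, since a quantum protocol has no transcript that records its information cost.

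Exact strong converses are known for one-way and simultaneous-message protocols for total functions [9]. For general interaction, the direct product theorems of [10, 11] are stated in terms of particular lower-bound measures. Parallel repetition for entangled games [12, 13, 14] treats the case of no communication. None of these locates the threshold for general interactive protocols.

### 1.2 Summary of Results

We show that the threshold is the zero-error quantum information complexity. We work with *projection relations*, in which Alice's answer is determined by the inputs and Bob's answer. These include all total and partial functions, and all relations in which only one player answers or both give the same answer.

**Unrestricted rounds.** A protocol for $n$ instances may use $\Theta(n)$ rounds, each carrying about $1/n$ bits of information on a given instance. Errors of order $1/\sqrt n$ per round would add up to far more than one. Our simulation therefore reproduces every intermediate state exactly, up to a scalar.

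#### 1.2.1 Techniques

**Weighted messages.** We replace the usual normalization of the sender's and receiver's operations by two dual norms with a small parameter $s$. Communication then shrinks the state vector, and the resulting optimization problem obeys a product bound. The norms are Pisier's interpolated row and column norms [15], and the duality we use is the self-duality of the Haagerup tensor product [16]. We include a direct proof. The product argument is related to those of [17, 18].

**Simulating a weighted message.** A weighted message is not a physical communication step. We show that it can be carried out by a physical protocol whose information cost is the loss in squared norm divided by $2s\ln2$, up to a factor close to one and a negligible additive term. The weighted message is a value of a holomorphic function whose values on the imaginary axis are ordinary messages. We implement Poisson's formula for this function coherently, as a linear combination in the sense of [20].

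#### 1.2.2 Results

**Theorem** (Informal summary of Theorem 3). *Let $g$ be a projection relation. An entanglement-assisted protocol with any number of rounds, communicating at a fixed rate below $QIC(g,\mu)$, solves $n$ instances drawn from $\mu^{\otimes n}$ with probability at most $2^{-\Omega(n/\log^2n)}$.*

Combining this with the type estimation of [1] gives the prior-free statement.

**Theorem** (Informal summary of Theorem 4). *Let $g$ be a projection relation, and allow the schedule to depend on classical messages. For every $\epsilon\in(0,1)$, solving $n$ worst-case instances with global error $\epsilon$ costs $n\,QIC(g)+o(n)$ qubits.*

Section 2 fixes notation and Section 3 introduces weighted messages. Section 4 simulates a single weighted message, and Section 5 treats interactive protocols. Supporting proofs are in the Appendix.

## 2 Notation and Preliminaries

### 2.1 Information theory

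All spaces are finite dimensional, $\log$ is in base 2, and $h$ is the binary entropy. For a vector $\psi$, we write $\psi_R$ for its unnormalized reduced operator on $R$. Entropies always refer to the normalized vector. A pure state on $RACB$ satisfies
$$I(R;C|B)=I(R;C|A)=H(C|A)+H(C|B)\le2\min\{H(C),\log\dim R\}.\tag{1}$$
If $\tau_{AC},\sigma_A>0$ and $\mathrm{Tr}_C\tau\le\sigma$, data processing for relative entropy gives, for every state $\rho_{AC}$,
$$\ln2\cdot H(C|A)_\rho\le\mathrm{Tr}\,\rho(\ln\sigma-\ln\tau).\tag{2}$$
We also use
$$h(p)\le p\log(1/\delta)+2\delta\qquad(0<\delta\le1/2).\tag{3}$$

### 2.2 Interactive protocols and information cost

**Definition 1** (Relations). Let $\mathcal X,\mathcal Y,\mathcal A,\mathcal B$ be finite and let $S\subseteq\mathcal X\times\mathcal Y$. A relation is a set $g\subseteq S\times\mathcal A\times\mathcal B$ containing at least one answer pair $(a,b)$ for each $(x,y)\in S$. It is a *projection relation* if for each $(x,y,b)$ at most one $a$ is valid.

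**Definition 2** (Communication cost). The players share any entangled state. At each step one of them sends a qubit, at cost $1$, or a classical bit, at cost $1/2$ as in superdense coding. The schedule may depend on the classical bits sent so far. The cost of a protocol is its largest total cost on any run. We write $Q_\epsilon(g^n)$ for the least cost of solving all $n$ instances with probability at least $1-\epsilon$ on every input in $S^n$. We write $Q_{\mu,\epsilon}(g^n)$ when the probability is also over inputs from $\mu^{\otimes n}$.

This includes the usual protocols with a fixed schedule.

**Definition 3** (Information cost [6, 7]). For a distribution $\mu$ on $S$, let $R$ have a basis indexed by the support of $\mu$, and put
$$\varphi=\sum_{x,y}\sqrt{\mu(x,y)}\,|xy\rangle_R|x\rangle|y\rangle .$$
Run a fixed-schedule protocol $\Pi$ on $\varphi$, with all local operations purified. Then $QIC(\Pi,\mu)$ is the sum, over its messages $C$, of $\frac12I(R;C|B)$, where $B$ is everything the receiver already holds. We define
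$$QIC(g,\mu)=\inf_\Pi QIC(\Pi,\mu),\qquad QIC(g)=\inf_\Pi\max_\mu QIC(\Pi,\mu).$$
The infima are over protocols that never err on the support of $\mu$ and on $S$, respectively.

**Fact 1** (Compression [6]). *Fix $\Pi$, $\mu$ and $\eta>0$. For all large $k$, there is a fixed-schedule protocol of cost at most $k(QIC(\Pi,\mu)+\eta)$ whose output on $\varphi^{\otimes k}$, together with the references, is within trace distance $\eta$ of that of $\Pi^{\otimes k}$.*

Throughout, $d=\dim R$, and $D\ge2$ bounds the sizes of the four alphabets. In Sections 3 and 4, implicit constants depend only on $d$ and $D$.

### 2.3 Analytic and operator inequalities

We use the three-lines theorem and Poisson's formula for a strip. The latter states that for $0<s<W$ there is a probability measure $\nu$ on the boundary of $\{0\le\mathrm{Re}\,z\le W\}$ with $f(s)=\int f\,d\nu$ for every bounded holomorphic $f$ on the closed strip. The right-hand line has mass $s/W$.

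For $0<s<1$, we use the following standard facts.

- The map $X\mapsto X^s$ is operator monotone.
- For a contraction $J$, $JX^sJ^\dagger\le(JXJ^\dagger)^s$ (Hansen).
- The map $(X,Y)\mapsto\mathrm{Tr}\,Y^sKX^{1-s}K^\dagger$ is jointly concave (Lieb).
- Every $\tau_{AC}\ge0$ satisfies $\tau\le\dim C\cdot(\mathrm{Tr}_C\tau)\otimes I$.

## 3 Weighted Messages

### 3.1 Norms and normal form

**Definition 4.** For a finite tuple $K=(K_c)$ of linear maps between two fixed spaces, and $s\in[0,1]$, let
$$\|K\|_s^2=\sup_{\rho,\rho'}\sum_c\mathrm{Tr}\big[\rho'^{\,s}K_c\,\rho^{1-s}K_c^\dagger\big],$$
where $\rho,\rho'$ range over positive definite density operators.

This is the norm of $X\mapsto\sum_cK_cXK_c^\dagger$ on positive operators, with the Schatten $1/(1-s)$ norm on both sides. In particular,
$$\|K\|_0^2=\Big\|\sum_cK_c^\dagger K_c\Big\|,\qquad\|K\|_1^2=\Big\|\sum_cK_cK_c^\dagger\Big\|.$$
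These are the normalizations of an ordinary sender and an ordinary receiver.

**Lemma 1.**

1. $\|K_c\|\le\|K\|_s=\|K^\dagger\|_{1-s}$ *for every $c$.*
2. $\|\sum_cK_c\otimes L_c\|\le\|K\|_s\|L\|_{1-s}$.
3. *Let $K(z)$ be bounded and holomorphic on $0\le\mathrm{Re}\,z\le1$. If $\|K(z)\|_{\mathrm{Re}\,z}\le1$ on the boundary, the same holds inside.*

**Definition 5** (Weighted message). An *$s$-message from Alice* is an operator $T=\sum_cK_c\otimes L_c$ with at most $D$ terms, where Alice's tuple has $\|K\|_s\le1$ and Bob's has $\|L\|_{1-s}\le1$. For an $s$-message from Bob, the two indices are exchanged.

By Lemma 1, every $s$-message is a contraction. For $0<\delta\le1/2$, put
$$\Lambda=\ln(2D/\delta).$$

**Lemma 2** (Normal form). *Let $0<s<1$ and $\|K\|_s\le1$, where $K$ has at most $D$ terms and output space $A$. There are $\sigma_A,\tau_{AC}>0$ and a contraction $J$ with*
$$(1-\delta)\sum_cK_c\otimes|c\rangle_C=\sigma^{-s/2}\tau^{s/2}J,\qquad\mathrm{Tr}_C\tau\le\sigma,\qquad e^{-\Lambda}\sigma\otimes I\le\tau\le D\,\sigma\otimes I.$$
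*Consequently $\|K\|_0\le D^{s/2}$.*

Both lemmas are proved in the Appendix.

Let $T$ be an $s$-message from Alice. Applying Lemma 2 to $K$ and to $L^\dagger$ gives
$$(1-\delta)^2T=J'\,T_s\,J,\qquad T_z=\big(\tau'^{\,z/2}_{CB}\sigma'^{-z/2}_B\big)\big(\sigma_A^{-z/2}\tau_{AC}^{z/2}\big).\tag{4}$$
Here $J$ and $J'$ are local contractions. Alice holds $C$ before $T_z$, and Bob holds it afterwards.

Write $T_z=\sum_cX_c(z)\otimes Y_c(z)$, with
$$X_c(z)=\langle c|\sigma^{-z/2}\tau^{z/2},\qquad Y_c(z)=\tau'^{\,z/2}\sigma'^{-z/2}|c\rangle .$$
Unitarity gives $\|X(it)\|_0=1$, and $\mathrm{Tr}_C\tau\le\sigma$ gives $\|X(1+it)\|_1\le1$. The same argument applies to the adjoint of $Y$. Lemma 1 therefore yields
$$\|X(z)\|_{\mathrm{Re}\,z}\le1,\qquad\|Y(z)\|_{1-\mathrm{Re}\,z}\le1\qquad(0\le\mathrm{Re}\,z\le1).\tag{5}$$
Thus $T_z$ is a contraction on this strip. At $z=1$, this is the operator form of weak monotonicity [19]. Moreover, **on the line $\mathrm{Re}\,z=1-x$, the operator $T_z$ is an $x$-message from Bob.**

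### 3.2 Chains and duality

**Definition 6.** A *chain* is a complex function $F(c_1,\dots,c_m)$ of finitely many ordered, finite-valued variables, called legs. It is *admissible* for indices $(s_j)$ if
$$F(c_1,\dots,c_m)=K^m_{c_m}\cdots K^1_{c_1},\qquad\|K^j\|_{s_j}\le1,$$
where the first input space and the last output space are $\mathbb C$. We write $\langle F,F'\rangle=\sum_cF(c)F'(c)$.

If $F$ is admissible for $(s_j)$ and $F'$ for $(1-s_j)$, Lemma 1 gives $|\langle F,F'\rangle|\le1$. The converse is a case of [15, 16], and is proved in the Appendix.

**Lemma 3** (Duality). *For every chain $F$ and indices $s_j\in[0,1]$, there are $\lambda\ge0$, a chain $F_0$ admissible for $(s_j)$, and a chain $F'$ admissible for $(1-s_j)$, such that $F=\lambda F_0$ and $\lambda=\langle F,F'\rangle$.*

## 4 Simulation of a Single Weighted Message

### 4.1 The information cost of converting states

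Consider vectors $\psi\in R\otimes A\otimes B$, not necessarily normalized, and three kinds of move.

1. A player applies a local contraction that preserves $\|\psi\|$. This is free. Such a map can be dilated to an isometry whose ancilla stays in a fixed state.
2. A player sends a register $C$ to the other, who holds $B$. This costs $\frac12\|\psi\|^2I(R;C|B)$.
3. If $\psi=\psi'\otimes|00\rangle+\xi\otimes|11\rangle$, with one flag held by each player, they set $\xi$ aside and continue with $\psi'$. This is free.

Let $\mathrm{cost}(\psi\to\psi')$ be the infimum of the total cost over finite sequences of moves. It satisfies the triangle inequality, and multiplying both vectors by $t$ multiplies it by $|t|^2$.

The cost of a message is additive over *flagged sums* $\sum_j\psi_j\otimes|j\rangle|j\rangle$, because the receiver's flag is classical once the sender is traced out. Moves can therefore be made on one branch while the other branches send a fixed blank state. In particular, a sequence of moves from $\varphi$ to $\psi$ defines an ordinary protocol of the same information cost. Its final state is the flagged sum of $\psi$ and the vectors that were set aside.

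**Lemma 4.** *Let $\|\psi\|\le1$ and $0<\delta\le1/2$. In parts 1 and 3, let $\ell=\|\psi\|^2-\|\psi'\|^2$.*

1. *If $\psi'=J\psi$ for a contraction $J$ of one player, then $\mathrm{cost}(\psi\to\psi')\le\ell\log(1/\delta)+2\delta$.*
2. *If $\psi'=T\psi$ for any contraction $T$ on the players' joint space, then $\mathrm{cost}(\psi\to\psi')\le2\log d+1$.*
3. *Suppose $\psi'=\int\psi_z\,d\nu(z)$ for a probability measure $\nu$, and $\mathrm{cost}(\psi\to\psi_z)\le b(z)$ with $b$ bounded and measurable. Then*
$$\mathrm{cost}(\psi\to\psi')\le\int b\,d\nu+3\ell\log(d/\delta)+5\delta.$$
4. *If $\psi_R\ge\lambda I$ and $\|\psi'-\psi\|\le p\sqrt\lambda$ with $0<p\le1/2$, then $\mathrm{cost}(\psi\to(1-p)\psi')=O(p\log(d/p))$.*

*Proof.* 1. The player dilates $J$ and sends a copy of the failure flag. The failure branch is set aside. Apply (1) and (3).

2\. Alice sends everything, Bob applies $T$ as in part 1, and he returns her share. By (1), these steps cost at most $\log d$, $1$ and $\log d$.

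3\. The mean of the finite-dimensional vector $(\psi_z,b(z))$ lies in the convex hull of its values. We may therefore assume that $\psi'=\sum_jp_j\psi_j$ is a finite sum.

The players create $\omega=\sum_j\sqrt{p_j}|jj\rangle$ on $W=W_AW_B$ at no cost. Working on each branch, they reach $\Psi=\sum_j\sqrt{p_j}\,\psi_j\otimes|jj\rangle$ at cost arbitrarily close to $\int b\,d\nu$, or less. Bob sends $W_B$, and Alice applies $\langle\omega|$. The result is $\psi'$.

Put $p=1-\|\psi'\|^2/\|\Psi\|^2$. To bound the cost of Bob's message, use $I(R;W_B|AW_A)\le I(R;W|A)$. Record whether $W$ is in the state $\omega$ coherently in two qubits $E,E'$. Then
$$I(R;W|A)_\Psi=I(R;E|A)+I(R;W|AE)+I(R;E'|AEW)\le h(p)+2p\log d+2h(p).$$
Here $E$ is classical once $E'$ is traced out, and $W$ is pure on the branch of probability $1-p$. Alice's contraction costs at most $\|\Psi\|^2h(p)$. Since $p\|\Psi\|^2\le\ell$, the claim follows from (3).

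4\. Let $\xi=(1-p)(\psi'-\psi)/p$. Then $\xi_R\le\lambda I\le\psi_R$, so $\xi$ is obtained from $\psi$ by a contraction on the joint space. We have $(1-p)\psi'=(1-p)\psi+p\xi$, and the loss in squared norm is at most $4p$. Apply parts 2 and 3 with $\delta=p$. ∎

The overhead in part 3 is nearly linear in the loss $\ell$, whereas a continuity bound would give $\sqrt\ell$. This is what allows many rounds. Part 4 gives the following, as shown in the Appendix.

**Lemma 5** (Continuity at zero error). *If protocols $\Pi_k$ for $g$ have error tending to zero under $\mu$, then $QIC(g,\mu)\le\liminf_kQIC(\Pi_k,\mu)$.*

### 4.2 Loss of norm and information cost

Put $\beta=1/(2\ln2)$.

**Lemma 6.** *Let $T_z$ be as in (4), and let $\xi\in R\otimes A\otimes C\otimes B$. Define*
$$u(z)=\|\xi\|^2-\|T_z\xi\|^2,\qquad k(t)=\partial_xu(x+it)\big|_{x=0}.$$
*Then $\mathrm{cost}(\xi\to T_{it}\xi)\le\beta k(t)$. Moreover, if $x>0$ and $\Lambda x$ is below an absolute constant, then*
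$$u(x+it)=x\,k(t)\,\big(1+O(\Lambda x)\big),\tag{6}$$
*uniformly in $t$, in $\xi$ and in the dimensions of $A$ and $B$.*

*Proof.* Regroup $T_z=\Delta_1^{z/2}\Delta_2^{-z/2}$, where $\Delta_1=\sigma_A^{-1}\otimes\tau'_{CB}$ and $\Delta_2=\tau_{AC}^{-1}\otimes\sigma'_B$. To apply $T_{it}$, the players apply local unitaries to reach $\xi_t=\Delta_2^{-it/2}\xi$, send $C$, and apply local unitaries again. By (2) and (1),
$$k(t)=\langle\xi_t|\ln\sigma-\ln\tau+\ln\sigma'-\ln\tau'|\xi_t\rangle\ge\ln2\cdot\|\xi\|^2I(R;C|B)_{\xi_t}.$$
This proves the first claim.

The bounds on $\tau,\tau'$ in Lemma 2 and operator monotonicity give $\|T_z\|\le e^{\Lambda|\mathrm{Re}\,z|}$ for $|\mathrm{Re}\,z|\le1$. Set $V(z)=T_{it}^\dagger T_{it+z}$. Then $V(0)=I$, and $\|V(z)-I\|\le4$ for $|z|\le1/\Lambda$. By the Schwarz lemma, $\|V(z)-I\|\le1$ for $|z|\le w:=1/(4\Lambda)$.

On this disk, $M=(I-V)(I+V)^{-1}$ is holomorphic and has norm at most 1. It satisfies
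$$I-V^\dagger V=4\,(I+M^\dagger)^{-1}(\mathrm{Re}\,M)(I+M)^{-1}.\tag{7}$$
Hence $\mathrm{Re}\,M$ vanishes on the imaginary axis and is positive semidefinite to its right.

It follows that $G(z)=iM(-iz)=\sum_{j\ge1}G_jz^j$ has Hermitian coefficients, and that $\mathrm{Im}\,G\ge0$ on the upper half-disk. We apply Rogosinski's argument [21]. Since $|\sin j\theta|\le j\sin\theta$ on $[0,\pi]$, and
$$w^jG_j=\frac2\pi\int_0^\pi\mathrm{Im}\,G(we^{i\theta})\sin j\theta\,d\theta,$$
we get $\pm G_j\le jw^{1-j}G_1$. Thus $G_j=G_1^{1/2}E_jG_1^{1/2}$ with $\|E_j\|\le jw^{1-j}$. Also $\|G_1\|\le1/w$. Summing the series gives
$$M(x)=x\,G_1^{1/2}(I+E)G_1^{1/2},\qquad\|E\|=O(\Lambda x).$$
By (7), $u(x+it)=4x\langle v|I+\mathrm{Re}\,E|v\rangle$, where
$$v=G_1^{1/2}(I+M(x))^{-1}\xi=\big(I+xG_1(I+E)\big)^{-1}G_1^{1/2}\xi .$$
Therefore $u(x+it)=4x\|G_1^{1/2}\xi\|^2(1+O(\Lambda x))$. Letting $x\to0$ identifies $k(t)=4\|G_1^{1/2}\xi\|^2$. ∎

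### 4.3 The simulation

Call a triple $(\gamma,\alpha,\eta)$ of nonnegative numbers, with $\gamma\le1$, *valid for $s$* if
$$\mathrm{cost}(\psi\to\gamma T\psi)\le\alpha\big(\|\psi\|^2-\|T\psi\|^2\big)+\eta$$
for every $s$-message $T$, in either direction, and every $\|\psi\|\le1$.

**Proposition 1.** *There are constants $c_0,C_0>0$ with the following property. If $0<s\le x\le c_0/\Lambda$ and $(\gamma,\alpha,\eta)$ is valid for $x$, then $(\gamma',\alpha',\eta')$ is valid for $s$, where*
$$\gamma'=(1-\delta)^2\gamma,\qquad\alpha'=\alpha+\frac\beta s\Big(1+\frac sx+C_0\Lambda x\Big),\qquad\eta'=\frac\eta2+4\delta\alpha'+C_0\Lambda(\delta+1-\gamma).$$

*Proof.* By symmetry, let $T$ be from Alice, and use (4). Put $\xi=J\psi$ and
$$\ell=\|\psi\|^2-\|T\psi\|^2+4\delta .$$
The three contractions $J,T_s,J'$ together lose at most $\ell$ in squared norm. In particular $u(s)\le\ell$. By Lemma 4, the two local contractions cost $O(\Lambda\ell+\delta)$. It remains to convert $\xi$ into $\gamma T_s\xi$.

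Let $\nu=\nu_0+\nu_1$ be the Poisson measure at $s$ for the strip $0\le\mathrm{Re}\,z\le1-x$, split between the left and right lines. Then
$$\gamma T_s\xi=\int\gamma T_z\xi\,d\nu(z).\tag{8}$$
The same formula holds after translation by $x$. By (5), $u\ge0$ on both strips. Convexity of the squared norm therefore gives
$$\int u\,d\nu_1\le u(s),\qquad\int u(x+it)\,d\nu_0(t)\le u(x+s).\tag{9}$$

*Left line.* Lemmas 6 and 4 give
$$\mathrm{cost}(\xi\to\gamma T_{it}\xi)\le\beta k(t)+O(\Lambda(1-\gamma)+\delta).$$
Use (6) at $x+it$, then (9), and then (6) at $x+s$ and at $s$. We obtain
$$\int k\,d\nu_0\le(1+O(\Lambda x))\frac{u(x+s)}x\le(1+O(\Lambda x))\,\frac{x+s}x\cdot\frac{u(s)}s .$$

*Right line.* Here $T_z$ is an $x$-message from Bob, so $\mathrm{cost}(\xi\to\gamma T_z\xi)\le\alpha u(z)+\eta$. This line has mass $s/(1-x)\le1/2$. By (9), it contributes at most $\alpha\ell+\eta/2$.

Apply part 3 of Lemma 4 to (8). Its overhead is $O(\Lambda(\ell+1-\gamma)+\delta)$. Since $s\le x$, all terms $O(\Lambda\ell)$ are absorbed into $(\beta/s)C_0\Lambda x\,\ell$. Adding the contributions proves the claim. ∎

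**Theorem 1.** *Let $\kappa>0$ be sufficiently small and let $s=(\kappa/\Lambda)^2$. There is $\gamma=1-O(\Lambda\delta)$ such that every $s$-message $T$ and every $\|\psi\|\le1$ satisfy*
$$\mathrm{cost}(\psi\to\gamma T\psi)\le(1+O(\kappa))\,\frac{\|\psi\|^2-\|T\psi\|^2}{2s\ln2}+O(\delta/s).$$
*The constants depend only on $d$ and $D$.*

*Proof.* Put $x=\kappa/\Lambda$. By part 2 of Lemma 4, the triple $(1,0,2\log d+1)$ is valid for $x$. Apply Proposition 1 with both parameters equal to $x$, a total of $\lceil\log(1/\delta)\rceil=O(\Lambda)$ times. Each application halves the previous additive term. We get a triple valid for $x$ with
$$1-\gamma=O(\Lambda\delta),\qquad\alpha=O(\Lambda/x),\qquad\eta=O(\delta\Lambda/x).$$
Apply the proposition once more, with parameters $s$ and $x$. Since $\Lambda/x=\kappa/s$, $s/x\le\kappa$ and $\Lambda x=\kappa$, the result follows. ∎

## 5 Strong Converse for Interactive Communication Protocols

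Fix $\mu$, and remove the symbols on which its marginals $\mu_X,\mu_Y$ vanish. Let $0<s<1/2$.

### 5.1 A product bound

**Definition 7** (Weighted protocol). A weighted protocol for one instance consists of:

- a shared vector $\Omega$ with $\|\Omega\|\le1$;
- input tuples $(K_x)$ and $(L_y)$ with $\|K\|_{1-s},\|L\|_{1-s}\le1$;
- $s$-messages $T^1,\dots,T^m$;
- output tuples $(K'_a)$ and $(L'_b)$ with $\|K'\|_s\le1$ and $\|L'\|_0\le1$.

Its states are
$$\psi_0=\sum_{x,y}\frac{\sqrt{\mu(x,y)}}{(\mu_X(x)\mu_Y(y))^{s/2}}\,|xy\rangle_R\otimes(K_x\otimes L_y)\Omega,\qquad\psi_j=T^j\psi_{j-1},$$
and its value is
$$\sum_{(x,y,a,b)\in g}\big\|(\langle xy|\otimes K'_a\otimes L'_b)\psi_m\big\|^2 .$$
Let $v(s,m)$ be the supremum of the value over weighted protocols with at most $m$ messages.

**Theorem 2.** *A protocol of cost $Q$ solves $n$ instances drawn from $\mu^{\otimes n}$ with probability*
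$$P\le2^{2sQ}\,v(s,4Q+2n)^n.$$

*Proof.* By teleportation and padding, assume that every run exchanges exactly $N=2Q$ classical bits and no qubits. Represent each bit position by two binary legs, one from Alice and one from Bob. The leg of the player who is not speaking carries $0$.

*Writing the protocol as two chains.* Order the legs as
$$e;\quad x_1,y_1,\dots,x_n,y_n;\quad c_1,\dots,c_{2N};\quad a_n,\dots,a_1;\quad b_n,\dots,b_1,$$
followed by primed copies in the reverse order. Each chain below uses a subset of these legs, in this order. Assign *left indices* as follows.

| leg | $e$ | $x_i$ | $y_i$ | $c_j$ from Alice | $c_j$ from Bob | $a_i$ | $b_i$ |
|---|---|---|---|---|---|---|---|
| index | $0$ | $1-s$ | $s$ | $s$ | $1-s$ | $s$ | $1$ |

A primed leg has one minus the index of its unprimed copy. The *right index* of any leg is one minus its left index.

Write the shared state as $\sum_e|\omega_e\rangle|e\rangle$. On leg $e$, Alice uses the tuple $(|\omega_e\rangle)$ and Bob uses $(|e\rangle)$. These have norm one at indices $0$ and $1$, respectively. On the other legs, the players use two kinds of tuple, both of which record the leg's value in memory.

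- To send a bit or give an answer, a player uses $|c\rangle\otimes M_c$, where $(M_c)$ is the measurement prescribed by the protocol. This has norm at most one at indices $0$ and $1$, and hence at every index.
- To receive a symbol, a player uses $|c\rangle\otimes W_c^{s/2}$, where $W_c\ge0$ and $\sum_cW_c=I$. Lemma 1, applied to $|c\rangle\otimes W_c^{(1-z)/2}$, bounds its norm at index $1-s$ by one.

For inputs, take $W_x=\mu_X(x)I$ and $W_y=\mu_Y(y)I$. For a message leg, take $W_c$ diagonal in the recorded transcript. It equals $1/2$ when the leg is in use, and the indicator of $c=0$ otherwise. On primed legs, use the adjoint tuples.

This gives a chain $F_A$, admissible for the left indices, and a chain $F_B$, admissible for the right indices. Let $\Gamma_i$ be the linear map that replaces the legs $x_i,a_i,a_i',x_i'$ by $y_i,b_i,b_i',y_i'$ through the kernel
$$\frac{\mu(x,y)}{(\mu_X(x)\mu_Y(y))^s}\;\mathbf 1\big[(x,y,a,b)=(x',y',a',b')\in g\big].$$
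The input weights cancel, and each of the $N$ bits contributes a factor $2^{-s}$. Hence
$$2^{-sN}P=\langle\Gamma_n\cdots\Gamma_1F_A,\;F_B\rangle.\tag{10}$$

*Moving one instance.* Let $F$ be any left-admissible chain on the legs present after $\Gamma_1,\dots,\Gamma_{i-1}$. By Lemma 3, $\Gamma_iF=\lambda F_0$, where $F_0$ is left-admissible and $\lambda=\langle\Gamma_iF,F'\rangle$ for some right-admissible $F'$. We claim that $\lambda\le v:=v(s,2N+2n)$.

Insert admissible factorizations of $F$ and $F'$. Summing over a leg that they share gives a contraction, by Lemma 1. Reading in order, we find:

1. The legs $e$ and $y_{<i}$ produce a vector $\Omega$ of norm at most one.
2. The legs $x_i$ and $y_i$ carry input tuples of index $1-s$.
3. The legs $x_{>i}$, $c_j$ and $a_{>i}$ produce at most $2N+2n$ operators, each an $s$-message.
4. The legs $a_i$ and $b_i$ carry output tuples of indices $s$ and $0$.
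5. The legs $b_{<i}$ and $b'_{<i}$ produce a contraction $Z$.

Items 1–4 form a weighted protocol. Let $\chi_{xyab}$ be the vectors whose squared norms sum to its value. The adjoints of the tuples after item 5 form a second weighted protocol, with vectors $\tilde\chi_{xyab}$. By Cauchy–Schwarz,
$$\lambda=\sum_{(x,y,a,b)\in g}\langle\tilde\chi_{xyab}|Z|\chi_{xyab}\rangle\le v .$$

By induction, $\Gamma_n\cdots\Gamma_1F_A$ is a left-admissible chain multiplied by a scalar in $[0,v^n]$. Its pairing with $F_B$ is at most $v^n$, and (10) completes the proof. ∎

### 5.2 The strong converse with a prior distribution

**Lemma 7.** *Let $g$ be a projection relation. A weighted protocol of value $v$ satisfies $v\le\|\psi_m\|^2\le\|\psi_0\|^2\le1$.*

*Proof.* For each $(x,y,b)$, at most one $a$ contributes to the value. Since $\|K'_a\|\le1$ and $\sum_bL_b'^\dagger L'_b\le I$, we get $v\le\|\psi_m\|^2$. The middle inequality holds because messages are contractions.

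For the last inequality, apply Lemma 2 to $K^\dagger$. As in (5), this gives a bounded holomorphic family with $K(s)=(1-\delta)K$ and $\|K(z)\|_{1-\mathrm{Re}\,z}\le1$. Do the same for $L$, and consider
$$\Psi(z,z')=\sum_{x,y}\sqrt{\mu(x,y)}\,\mu_X(x)^{-z/2}\mu_Y(y)^{-z'/2}\,|xy\rangle\otimes\big(K_x(z)\otimes L_y(z')\big)\Omega .$$
Every $K_x(z)$ and $L_y(z')$ is a contraction. So $\|\Psi\|\le1$ when the real parts of $(z,z')$ are $(0,0)$. When they are $(1,0)$,
$$\|\Psi\|^2\le\sum_x\|(K_x(z)\otimes I)\Omega\|^2\le1,$$
and the case $(0,1)$ is symmetric. The three-lines theorem extends the bound to the triangle spanned by these three points, which contains $(s,s)$. Thus $(1-\delta)^2\|\psi_0\|\le1$. Let $\delta\to0$. ∎

This lemma is the only place where the projection property is used.

**Theorem 3** (Strong converse). *Let $g$ be a projection relation, let $\mu$ be a distribution on $S$, and let $0\le q<QIC(g,\mu)$. There is $c>0$ such that, for all sufficiently large $n$, every protocol of cost at most $qn$ solves $n$ instances drawn from $\mu^{\otimes n}$ with probability at most*
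$$2^{-cn/\log^2n}.$$

*Proof.* Choose $q'$ with $q<q'<QIC(g,\mu)$. Choose $\kappa$ so small that the factor in Theorem 1 satisfies
$$(1+O(\kappa))\,q'<QIC(g,\mu).\tag{11}$$
Set $\delta=n^{-2}$ and $s=(\kappa/\Lambda)^2=\Theta(1/\log^2n)$. We claim that, for all large $n$,
$$v(s,4qn+2n)\le1-2sq'\ln2.\tag{12}$$
Given (12), the left side is at most $2^{-2sq'}$. Theorem 2 then bounds the success probability by $2^{-2s(q'-q)n}$, as required.

Suppose (12) fails for infinitely many $n$. For each such $n$, take a weighted protocol with $m=O(n)$ messages and value $v>1-2sq'\ln2$. We turn it into an ordinary protocol for one instance.

*Inputs.* By Lemma 2, applied to the adjoints, $D^{-s/2}\sum_xK_x\otimes\langle x|$ is a contraction, and likewise for $L$. Hence
$$\psi^\circ=D^{-s}\sum_{x,y}\sqrt{\mu(x,y)}\,|xy\rangle\otimes(K_x\otimes L_y)\Omega$$
is obtained from $\varphi$ by adding shared entanglement and applying local contractions. We have $\|\psi^\circ-\psi_0\|=O(s)$, with a constant depending on $\mu$. By Lemma 7, $\|\psi_0\|\to1$. Part 1 of Lemma 4 therefore gives $\mathrm{cost}(\varphi\to\psi^\circ)=o(1)$.

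The operator $\psi^\circ_R$ is at most $\varphi_R$ and has trace tending to one. It thus converges to the positive definite operator $\varphi_R$. Part 4 of Lemma 4, with $p=\sqrt s$, gives
$$\mathrm{cost}\big(\varphi\to(1-\sqrt s)\psi_0\big)=o(1).$$

*Messages.* Apply Theorem 1 to each message in turn. The losses telescope, and by Lemma 7 their sum is at most $1-v$. Hence
$$\mathrm{cost}\big(\psi_0\to\gamma^m\psi_m\big)\le(1+O(\kappa))\frac{1-v}{2s\ln2}+O(m\delta/s)\le(1+O(\kappa))\,q'+o(1).$$
Also $\gamma^m=1-O(n\Lambda\delta)\to1$.

*Outputs.* By Lemma 2, the operators $D^{-s/2}K'_a$ can be completed to a measurement. The same holds for the operators $L'_b$. The players use these measurements, and answer arbitrarily on the remaining outcomes and on branches that were set aside. They succeed with probability at least
$$(1-\sqrt s)^2\gamma^{2m}D^{-s}v\to1 .$$

These protocols have vanishing error and information cost at most $(1+O(\kappa))q'+o(1)$. Lemma 5 now contradicts (11). ∎

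### 5.3 The prior-free threshold

**Theorem 4.** *Let $g$ be a projection relation and let $\epsilon\in(0,1)$. In the model of Definition 2,*
$$\lim_{n\to\infty}\frac{Q_\epsilon(g^n)}n=QIC(g),\qquad\lim_{n\to\infty}\frac{Q_{\mu,\epsilon}(g^n)}n=QIC(g,\mu).$$
*Moreover, every protocol with a fixed rate $q<QIC(g)$ succeeds with probability at most $2^{-\Omega(n/\log^2n)}$ on some input in $S^n$.*

*Proof.* The distributional identity follows from Theorem 3 and Fact 1.

The function $QIC(\Pi,\mu)$ is continuous and concave in $\mu$ [6]. It is affine under public mixtures of protocols, by additivity over flagged sums. Fan's minimax theorem [24] gives
$$QIC(g)=\max_\mu\inf_\Pi QIC(\Pi,\mu),$$
where $\Pi$ ranges over protocols that never err on $S$. The inner infimum is concave and nonnegative, so its maximum is approached by distributions with full support on $S$. For those distributions it equals $QIC(g,\mu)$.

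Thus any $q<QIC(g)$ is below $QIC(g,\mu)$ for some $\mu$. Theorem 3 bounds the average success probability under $\mu^{\otimes n}$, and hence the smallest one.

The matching upper bound comes from compressing a zero-error protocol on worst-case inputs, as in [8]. For completeness, the Appendix derives the form needed here from Fact 1 and the sampling protocol of [1]. ∎

## 6 Conclusion

For functions, and more generally for projection relations, zero-error quantum information complexity is the exact rate at which many instances become solvable. The rate is the same for every global error in $(0,1)$, and the converse places no restriction on rounds or on the amount of shared entanglement.

Two questions remain open here. First, our bound on the success probability is weaker than exponential by a factor $\log^2n$ in the exponent. One logarithm comes from announcing rare failures and regularizing the normal form, and the other from the recursion in Theorem 1. Second, we do not treat relations in which neither player's answer is determined by the inputs and the other answer. For these, Lemma 7 can fail.

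## References

[1] G. Padda and D. Touchette, "Round-preserving asymptotic compression of prior-free interactive protocols," arXiv:2507.13464.

[2] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, 2014.

[3] M. Braverman, "Interactive information complexity," *SIAM Review*, 2017.

[4] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[5] D. Suruga, "The exact communication threshold for parallel repetition," arXiv:2611.01339.

[6] D. Touchette, "Quantum information complexity and amortized communication," arXiv:1404.3733; see also "Quantum information complexity," *STOC*, 2015.

[7] M. Braverman, A. Garg, Y. K. Ko, J. Mao and D. Touchette, "Near-optimal bounds on bounded-round quantum communication complexity of disjointness," arXiv:1505.03110.

[8] L. Desruisseaux, S. Ducharme, G. Padda and D. Touchette, "Asymptotic compression of interactive quantum communication using type-constrained de Finetti reduction," arXiv:2606.24746.

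[9] D. Suruga, "Exact asymptotic rates and an exponential strong converse for quantum SMP and one-way communication," arXiv:2609.14658.

[10] A. Sherstov, "Strong direct product theorems for quantum communication and query complexity," *SIAM J. Comput.*, 2012.

[11] R. Jain and S. Kundu, "A direct product theorem for quantum communication complexity with applications to device-independent QKD," *FOCS*, 2021.

[12] I. Dinur, D. Steurer and T. Vidick, "A parallel repetition theorem for entangled projection games," *Comput. Complexity*, 2015.

[13] OpenAI, "Threshold parallel repetition for finite-dimensional entangled games," preprint, 2026.

[14] R. Jain, "Parallel repetition for entangled games via conditional relative entropy," arXiv:2610.21410.

[15] G. Pisier, "The operator Hilbert space OH, complex interpolation and tensor norms," *Mem. Amer. Math. Soc.*, 1996.

[16] E. Effros and Z.-J. Ruan, "Self-duality for the Haagerup tensor product and Hilbert space factorizations," *J. Funct. Anal.*, 1991.

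[17] G. Gutoski and J. Watrous, "Toward a general theory of quantum games," *STOC*, 2007.

[18] I. Devetak, M. Junge, C. King and M. B. Ruskai, "Multiplicativity of completely bounded $p$-norms implies a new additivity result," *Commun. Math. Phys.*, 2006.

[19] T.-C. Lin, I. Kim and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," *Lett. Math. Phys.*, 2023.

[20] A. Childs and N. Wiebe, "Hamiltonian simulation using linear combinations of unitary operations," *Quantum Inf. Comput.*, 2012.

[21] W. Rogosinski, "Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen," *Math. Z.*, 1932.

[22] M. Laurière and D. Touchette, "The flow of information in interactive quantum protocols: the cost of forgetting," *ITCS*, 2017.

[23] H. Buhrman, R. Cleve and A. Wigderson, "Quantum vs. classical communication and computation," *STOC*, 1998.

[24] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

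## A Proofs

*Proof of Lemma 1.* For part 1, let $\rho,\rho'$ approach pure states to get the inequality, and exchange them to get the equality.

For part 2, take unit vectors with Schmidt weights $(p_i)$ and $(p'_j)$. In their Schmidt bases, the corresponding matrix element is
$$\sum_{c,i,j}\Big[p_j'^{\,s/2}(K_c)_{ji}\,p_i^{(1-s)/2}\Big]\Big[p_j'^{\,(1-s)/2}(L_c)_{ji}\,p_i^{s/2}\Big].$$
Apply Cauchy–Schwarz.

For part 3, apply the three-lines theorem to $(\rho'^{\,z/2}K_c(z)\rho^{(1-z)/2})_c$ in the Hilbert–Schmidt norm. ∎

The next two proofs use the following observation. Let $0<s<1$, $\Phi(X)=\sum_cK_cXK_c^\dagger$ and $f=\|K\|_s^2>0$. The supremum defining $f$ is attained on possibly singular density operators. By the equality case of Hölder's inequality, every maximizer satisfies
$$\Phi(\rho^{1-s})=f\rho'^{\,1-s},\qquad\Phi^\dagger(\rho'^{\,s})=f\rho^s.\tag{13}$$

*Proof of Lemma 2.* Let $\Phi$ be the map of the tuple $\sqrt{1-\delta}\,K$, whose norm is below one. Enlarge the tuple so as to add $\zeta\,\mathrm{Tr}(X)I$ to $\Phi(X)$, with $\zeta>0$ small enough that the norm stays below one. By (13), the maximizers $\rho,\sigma$ of the enlarged tuple are positive definite, and
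$$\Phi(\rho^{1-s})\le\sigma^{1-s},\qquad\Phi^\dagger(\sigma^s)\le\rho^s.$$
The second inequality says that
$$J_0=\sqrt{1-\delta}\,\sum_c\sigma^{s/2}K_c\rho^{-s/2}\otimes|c\rangle$$
is a contraction. The first says that $\tau_0=J_0\rho J_0^\dagger$ satisfies $\mathrm{Tr}_C\tau_0\le\sigma$. Put
$$\tau=\frac{\tau_0+(\delta/D)\,\sigma\otimes I}{1+\delta}.$$
This operator has the stated bounds. Also $J_0\rho^sJ_0^\dagger\le\tau_0^s\le(1+\delta)^s\tau^s$. Hence $J=\sqrt{1-\delta}\,\tau^{-s/2}J_0\rho^{s/2}$ is a contraction, and it satisfies the required identity.

Finally, $\tau^s\le D^s\sigma^s\otimes I$ gives $(1-\delta)\|K\|_0\le D^{s/2}$. Let $\delta\to0$. ∎

*Proof of Lemma 3.* Assume $F\ne0$, and first suppose that all $s_j\in(0,1)$.

Take as the $j$-th intermediate space the span of the functions $F(c_1,\dots,c_j,\cdot)$, with any inner product. Let $K^j_c$ fix the next variable to $c$. This factorizes $F$. The initial partial products span each intermediate space, and the final partial products separate its points.

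Minimize $\prod_j\|K^j\|_{s_j}$ over the changes $K^j_c\mapsto U_jK^j_cU_{j-1}^{-1}$, where the $U_j$ are invertible and $U_0=U_m=1$. Along a minimizing sequence, rescale so that all the factors are equal, and hence bounded. The spanning property then bounds $U_j$, and the separating property bounds $U_j^{-1}$. So a minimizer exists. Call the minimum $\lambda$, and normalize to get
$$F=\lambda\,K^m\cdots K^1,\qquad\|K^j\|_{s_j}=1 .$$

Let $\mathcal M_j$ be the set of maximizers $(\rho_j,\rho'_j)$ for $K^j$. It is compact, and it is convex by Lieb's theorem. Perturb the factorization by $U_j=e^{tH_j/2}$, with $H_j$ Hermitian. By (13) and Danskin's formula for the derivative of a maximum, the right derivative of $\sum_j\ln\|K^j\|_{s_j}^2$ at $t=0$ is
$$\max_{\mathcal M_1\times\dots\times\mathcal M_m}\ \sum_{j=1}^{m-1}\mathrm{Tr}\,H_j(\rho'_j-\rho_{j+1}).$$
This is nonnegative for every choice of $(H_j)$. By convex separation, there are maximizers with $\rho'_j=\rho_{j+1}=:\omega_j$ for $1\le j<m$. Set $\omega_0=\omega_m=1$.

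Taking powers on supports, define
$$M^j_c(z)=\omega_j^{(s_j-z)/2}K^j_c\,\omega_{j-1}^{(z-s_j)/2}.$$
The identities (13) give $\|M^j(it)\|_0\le1$ and $\|M^j(1+it)\|_1\le1$. So $M^j:=M^j(1-s_j)$ has norm at most one at index $1-s_j$. They also give
$$\sum_cK^j_c\,\omega_{j-1}^{1/2}\,M_c^{j\dagger}=\omega_j^{1/2}.$$
Iterating, the admissible chain $F'=\overline{M^m\cdots M^1}$ satisfies $\langle F,F'\rangle=\lambda$.

The intermediate dimensions do not depend on the indices. The cases $s_j\in\{0,1\}$ therefore follow by compactness and continuity of the norms. ∎

*Proof of Lemma 5.* We may assume that the players keep untouched copies of their inputs, as in [22]. Indeed, making these copies is equivalent to splitting $R$ isometrically into $R'R_AR_B$ and giving the last two parts to the players. The chain rule gives $I(R';C|BR_B)\le I(R;C|B)$, so the cost does not increase.

Let $\Psi=\sum\sqrt{\mu(x,y)}|xy\rangle\Psi_{xy}$ be the final state of $\Pi_k$. Project each $\Psi_{xy}$ onto the valid answers and renormalize it, to obtain $\Psi'$. Then $\|\Psi-\Psi'\|\to0$. Because the inputs are retained, $\Psi'_R=\Psi_R=\varphi_R$.

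By part 4 of Lemma 4, the players can convert $\Psi$ into $(1-p)\Psi'$ at cost $o(1)$, for some $p\to0$. The total reduced state on $R$ does not change. The branches set aside therefore form a vector $\xi$ with
$$\xi_R=\big(1-(1-p)^2\big)\Psi'_R .$$
By Uhlmann's theorem, an operation on the players' joint space maps $\xi$ to a multiple of $\Psi'$ without loss of norm. On that branch, Alice sends everything to Bob, who applies the operation and returns her share. This costs at most $2\|\xi\|^2\log d=o(1)$. The resulting protocol never errs on the support of $\mu$. ∎

*Proof of the upper bound in Theorem 4.* Fix a small $\eta>0$, and a protocol $\Pi$ that never errs on $S$ and has $\max_\mu QIC(\Pi,\mu)\le QIC(g)+\eta$.

For each $\mu$, Fact 1 gives a block protocol of rate at most $QIC(g)+2\eta$ that fails with probability at most $\eta$ on independent inputs from $\mu$. Its failure probability is at most $2\eta$ for all distributions in an open neighbourhood of $\mu$. Finitely many of these neighbourhoods cover the simplex.

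As in [1], the players exchange their inputs at randomly sampled positions to estimate the joint type $t$. A number of samples independent of $n$ lets them select a neighbourhood containing $t$, except with probability $\eta$. They then permute the coordinates at random, split them into blocks, and run the selected protocol on each block. A block of length $k$ is within total variation distance $O(k^2/n)$ of $t^{\otimes k}$. For large $n$, the expected number of wrong coordinates is therefore at most $4\eta n$.

It remains to repair them. Put $\eta_j=2^{-j}\sqrt\eta$. While $\eta_jn\ge1$, stage $j=0,1,\dots$ partitions the coordinates at random into groups of size at most $k_j=\lfloor1/(8\eta_j)\rfloor$. In each group, the players run distributed Grover search [23] for an invalid answer. This uses $O(\sqrt{k_j}\log k_j)$ qubits and finds one, if there is any, with probability at least $9/10$. They exchange that coordinate's inputs and answer it correctly.

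Suppose at most $\eta_jn$ coordinates are wrong at the start of stage $j$. Each is then the only wrong one in its group with probability at least $7/8$, and is repaired with probability at least $3/4$. By Markov's inequality, the probability that this bound first fails at stage $j$ is at most $4\eta\,4^{-j}/\eta_j$. These probabilities sum to at most $8\sqrt\eta$. If the bound never fails, no errors remain once $\eta_jn<1$.

The repair stages cost $O(n\eta^{1/4}\log(1/\eta))$ in total. Letting $\eta\to0$ gives $\limsup_nQ_\epsilon(g^n)/n\le QIC(g)$. ∎
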